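\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\ES}{ES}
\newcommand{\UES}{\overline{\ES}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Htwo}{\mathbb{H}_0^{2s}}
\newcommand{\Hone}{\mathbb{H}_0^{1s}}

\begin{document}

\title{Strict Expected Shortfall Backtesting\\ under Arbitrary Quantile Misspecification}
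\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper develops backtests for the Expected Shortfall (ES) which use only ES forecasts and remain valid whatever the conditional Value at Risk is. The misspecification theory of \citet{BD} centers its limit law at an unknown pseudo-true parameter, and the resulting test eventually rejects correct forecasts when its quantile equation is misspecified. We determine the sharp identified set of an ES regression without a quantile equation. It is bounded by the ES and by a new functional, for which we give explicit primal and dual formulas. We prove joint asymptotic normality of the estimated bounds and obtain a feasible test statistic with a chi-bar-square limit. We also construct a one-sided backtest which holds its level in every sample size for arbitrary return processes. It is consistent against every stationary ergodic alternative that any valid test can detect, and its local power is arbitrarily close to the best possible.
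\end{abstract}

\section{Introduction}

Under the Basel market risk framework, capital requirements are computed from forecasts of the Expected Shortfall (ES), the average of the worst fraction $\tau=2.5\%$ of the returns. A supervisor who receives only these forecasts needs a \emph{strict} backtest, that is, one which uses nothing but the ES forecasts and the realized returns. Such tests are hard to construct because the distributions with a given ES do not form a convex set \citep{Weber,Gneiting}. A moment condition identifies the ES only in combination with another functional, such as the Value at Risk (VaR) \citep{FZ}.

\citet{BD} obtain a strict backtest from a joint quantile and ES regression in which the ES forecast is the regressor in both equations. Their main result, Theorem~2.4, states that the M-estimator is asymptotically normal around a pseudo-true parameter when this model is misspecified. Their Corollary~2.5 deduces chi-square limits for Wald statistics centered at that parameter.\footnote{We use the numbering of arXiv:1801.04112.} These statistics are infeasible, so the test replaces the pseudo-true parameter by the null value, a step which the authors support by simulations. For stationary data, however, the two values differ whenever the quantile equation is misspecified. Correct forecasts are then rejected with probability tending to one (Proposition~\ref{prop:fail}).

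Later work avoids this problem by supplying or learning the conditional quantile. The e-backtests of \citet{WWZ} are valid in finite samples, but require correct VaR forecasts. \citet{CLT} and \citet{LZH} estimate ES regressions with a nonparametric first step, and \citet{DEP} backtest the ES with a consistently estimated VaR. These methods require the conditioning variables to be observed. Among strict backtests, \citet{MP} assume iid behavior in the tail. The work closest to ours is \citet{WY}, whose strict e-backtests are valid for iid losses or under an AR-GARCH structure for the VaR. Without such a structure, they note that one can still count the exceedances of the ES forecast, which ignores the size of the losses. On the negative side, \citet[Proposition~3]{WWZ} show that no e-statistic of a single loss and its ES forecast detects every underestimation. These results leave open which underestimations a valid strict backtest can detect, and with how much power.

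In this paper, we answer both questions and obtain a feasible counterpart of the limit theory of \citet{BD} under arbitrary misspecification of the quantile. First, we characterize all mixtures of distributions with a common ES (Theorem~\ref{thm:env}). This gives the sharp identified set of any ES regression without a quantile equation. Second, we prove joint asymptotic normality for estimators of two pseudo-true parameters which always enclose the true one (Theorem~\ref{thm:AN}). The resulting \emph{Envelope ESR} statistic is centered at the null value and has a chi-bar-square limit. This requires neither conditional densities nor the assumption of uncorrelated scores made in the original theorem. Third, we derive the local power bound for all valid strict backtests (Theorem~\ref{thm:bound}). We construct a test which is valid in every sample size, detects every detectable stationary ergodic alternative, and comes arbitrarily close to this bound (Theorem~\ref{thm:exact}).

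Several of our tools come from other fields. The functional which bounds the identified set is a quasiconcave envelope, as studied by \citet{LR} for cheap talk, and we use their argument for equalizing the values of the mixture components. Our decomposition pairs extreme outcomes in the manner of the negative assortative signals of \citet{KCW}. \citet{Chen} treats persuasion of a receiver with ES preferences on finite state spaces by linear programming. The finite-sample test hedges a Gaussian payoff, an idea found in \citet{SV} and used by \citet{MR} for efficient tests of a bounded mean.

Section~\ref{sec:theory} contains the backtests and their theory. Section~\ref{sec:ex} works out three examples and Section~\ref{sec:concl} concludes. All proofs are collected in Appendices~\ref{app:proofs} and~\ref{app:tech}.

\section{Theory}\label{sec:theory}

\subsection{Setup and Notation}

Fix $\tau\in(0,1)$. Let $\cP$ be the set of distributions on $\R$ with finite mean, equipped with the Wasserstein-1 metric, and write $Pg=\int g\,\mathrm dP$. For $P\in\cP$ with distribution function $F$, let $\ES(P)=\tau^{-1}\int_0^\tau F^{-1}(v)\,\mathrm dv$. This functional is continuous on $\cP$. By \citet{RU},
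\begin{equation}\label{eq:RU}
\ES(P)=\max_{u\in\R}P\ell_u,\qquad \ell_u(x)=u-\frac{(u-x)_+}{\tau},
\end{equation}
and the maximizers are exactly the $\tau$-quantiles of $P$. We call $P$ a \emph{mixture} of the distributions in a set if $P=\int H\,\kappa(\mathrm dH)$ for a probability measure $\kappa$ concentrated on this set. By \eqref{eq:RU},
\begin{equation}\label{eq:convex}
\ES\Big(\int H\,\kappa(\mathrm dH)\Big)\le\int\ES(H)\,\kappa(\mathrm dH).
\end{equation}

The returns $Y_t$, $t\in\mathbb Z$, are adapted to the filtration $\cF_t$ of the forecaster, and negative returns are losses. The regressors $W_t\in\R^k$ are $\cF_{t-1}$-measurable. A test may use only $(Y_t,W_t)$ for $t=1,\dots,T$. The observable past $\cG_{t-1}=\sigma(Y_{i-1},W_i:i\le t)$ can be smaller than $\cF_{t-1}$. For a hypothesized parameter $\gamma$ and a scale $s_t=s(W_t)>0$ chosen by the user, let
\[
X_t=(Y_t-W_t^\top\gamma)/s_t .
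\]
We assume throughout that $\E|X_t|<\infty$. The hypotheses, required to hold almost surely for all $t$, are
\[
\Htwo:\ \ES(X_t\mid\cF_{t-1})=0\qquad\text{and}\qquad \Hone:\ \ES(X_t\mid\cF_{t-1})\ge0 .
\]
A strict backtest of forecasts $\hat e_t$ corresponds to $W_t=(1,\hat e_t)$ and $\gamma=(0,1)$, with for instance $s_t=1$ or $s_t=|\hat e_t|$. Then $\Htwo$ says that the forecasts are correct, and $\Hone$ that they do not understate the risk.

The Strict ESR backtest of \citet{BD} adds the quantile equation $W_t^\top\beta$ and uses the statistic $T_{\text{S-ESR}}=T(\hat\gamma_T-(0,1))\widehat\Omega_\gamma^{-1}(\hat\gamma_T-(0,1))^\top$. Its estimator is consistent for the pseudo-true parameter $(\beta^*,\gamma^*)$. A wrong VaR biases the ES in a fixed direction \citep{AS}, and this has the following consequence.

\begin{proposition}\label{prop:fail}
Let $(Y_t,\hat e_t)$ be strictly stationary, let Assumption~2.2 of \citet{BD} hold for the Strict ESR regression, and let the forecasts be correct. Suppose that there is no $\beta$ for which $W_t^\top\beta$ is almost surely a $\tau$-quantile of $Y_t$ given $\cF_{t-1}$ for all $t$. Then $\gamma^*\ne(0,1)$, and $T_{\text{S-ESR}}\to\infty$ in probability for every positive definite $\widehat\Omega_\gamma=O_P(1)$.
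\end{proposition}

\subsection{The ES Envelope}

Under $\Htwo$, the distribution of $X_t$ given any smaller information set is a mixture of distributions with ES equal to zero. We therefore need to describe such mixtures.

\begin{definition}
The \emph{ES envelope} of $P\in\cP$ is
\[
\UES(P)=\sup\{\delta\in\R: P\text{ is a mixture of distributions } H\in\cP \text{ with }\ES(H)\ge\delta\}.
\]
\end{definition}

The envelope lies between $\ES(P)$ and the mean of $P$, and it is equivariant under shifts and positive scalings. We describe it in two ways. The first uses moment inequalities. Let $\cK$ be the set of concave functions $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(1)=1$, and define
\begin{equation}\label{eq:g}
\varphi^\circ(y)=\sup_{w>0}\frac{\varphi(w)}{1-\tau+w/y},\qquad
g_\varphi(x)=\begin{cases}\varphi(-x),&x<0,\\ 0,&x=0,\\ -\tau\varphi^\circ(x),&x>0.\end{cases}
\end{equation}
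For example, $\varphi\equiv1$ yields an identification function of the $\tau$-quantile, and $\varphi(w)=w$ one of an expectile. We set
\[
D(P,\delta)=\max_{\varphi\in\cK}\int g_\varphi(x-\delta)\,P(\mathrm dx),\qquad D(P)=D(P,0),
\]
where the maximum exists by Lemma~\ref{lem:class}.

The second description pairs the smallest outcomes with the largest ones. It is based on the following equation for a function $a$ on $[0,1]$:
\begin{equation}\label{eq:pair}
a(m)=\tau\int_0^m\frac{y_v}{y_v+w_v}\,\mathrm dv,\qquad
w_v=\big[F^{-1}(a(v))\big]_-,\qquad y_v=\big[F^{-1}(1-v+a(v))\big]_+ .
\end{equation}
Here $x_-=\max(-x,0)$, $F^{-1}(0)=F^{-1}(0+)$ and $0/0=0$. We call a solution \emph{positive} if $a(m)>0$ for all $m>0$.

\begin{theorem}[ES Envelope]\label{thm:env}
Let $P\in\cP$.
\begin{enumerate}[label=(\roman*)]
\item The following are equivalent: $\UES(P)\ge0$; $P$ is a mixture of distributions with nonnegative ES; $D(P)\le0$.
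\item If $P(0,\infty)>0$, then \eqref{eq:pair} has a positive solution. For any such solution, the conditions in (i) are equivalent to $P(-\infty,0)\le a(1)$.
\item $P$ is a mixture of distributions with ES equal to zero if and only if $\ES(P)\le0\le\UES(P)$. If both inequalities are strict and $P$ has a density $f$, then the mixture can be chosen finite, with component densities $h_if$, where each $h_i$ is positive, smooth and bounded and has bounded derivatives.
\end{enumerate}
\end{theorem}

Counting exceedances tests whether $P(-\infty,0)\le\tau$. Part (ii) replaces $\tau$ by the sharp threshold $a(1)\le\tau$, which depends on the sizes of the losses.

We call a law of the process $(Y_t,W_t)$ \emph{compatible} with a hypothesis if it can be realized together with a filtration $\cF_t$ as above for which the hypothesis holds. Against a compatible law, no valid test has power above its level. Let $G_t$ denote the distribution of $X_t$ given $\cG_{t-1}$.

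\begin{corollary}[Sharp Identified Set]\label{cor:id}
A law of $(Y_t,W_t)$ is compatible with $\Hone$ if and only if $\UES(G_t)\ge0$ almost surely for all $t$. It is compatible with $\Htwo$ if and only if, in addition, $\ES(G_t)\le0$. The identified set of the regression $\ES(Y_t\mid\cF_{t-1})=W_t^\top\gamma$ therefore consists of the $\gamma$ with
\[
\ES(Y_t\mid\cG_{t-1})\le W_t^\top\gamma\le\UES(Y_t\mid\cG_{t-1})\quad\text{almost surely for all }t.
\]
\end{corollary}

\subsection{The Envelope ESR Backtest}

We divide the observations into cells by a label $C_t=c(W_t)\in\{1,\dots,J\}$ and consider the regression
\begin{equation}\label{eq:reg}
X_t=\sum_{j=1}^J\delta_j\one_{\{C_t=j\}}+u_t^e,\qquad \ES(u^e_t\mid\cF_{t-1})=0,
\end{equation}
with no quantile equation. Under $\Htwo$ it holds with $\delta_1=\dots=\delta_J=0$. For $J=1$ and $s_t=1$, it is the ES equation of the Intercept ESR backtest of \citet{BD}. Cells for low and high forecasts take over the role of a slope coefficient.

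Let $P_j$ be the distribution of $X_t$ given $C_t=j$, and let $\hat P_j$ be the empirical distribution of the $X_t$ in this cell. The pseudo-true parameter $\theta^*=(\delta_j^L,\delta_j^U)_{j\le J}$ and its estimator $\hat\theta_T=(\hat\delta_j^L,\hat\delta_j^U)_{j\le J}$ are given by
\[
\delta_j^L=\ES(P_j),\qquad \delta_j^U=\UES(P_j),\qquad \hat\delta_j^L=\ES(\hat P_j),\qquad \hat\delta_j^U=\UES(\hat P_j).
\]
The joint quantile and ES regression on the cell indicators estimates only the coordinates $\delta_j^L$.

Let $\hat q_j$ be the $\tau$-quantile of $\hat P_j$, and let $\hat\varphi_j$ be a measurable maximizer of $\hat P_jg_\varphi$ over $\cK$.\footnote{It suffices to consider functions $\varphi$ which interpolate linearly between the origin and the knots $1$ and $-X_t>0$, and which are constant after the last knot. Computing $\hat\varphi_j$ is therefore a linear program.} The \emph{Envelope ESR} statistic is
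\begin{equation}\label{eq:stat}
T_{\text{E-ESR}}=\sum_{j=1}^J\max\big\{Z_j(\ell_{\hat q_j}),\,Z_j(g_{\hat\varphi_j}),\,0\big\}^2,\qquad
Z_j(g)=\frac{\sum_{t:C_t=j}g(X_t)}{\big(\sum_{t:C_t=j}g(X_t)^2\big)^{1/2}} .
\end{equation}
Its one-sided version $T^{1s}_{\text{E-ESR}}$ omits $Z_j(\ell_{\hat q_j})$. Neither statistic requires an estimate of a density or of a long-run variance.

\subsection{Asymptotic Theory under Arbitrary Misspecification}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item For some $r>2$ and $\rho>r/(r-2)$, the process $(X_t,C_t)$ is strictly stationary and strong mixing with coefficients $O(n^{-\rho})$, and $\E|X_t|^r<\infty$.
\item For each $j$, $p_j=\PP(C_t=j)>0$, and $P_j$ has a continuous and everywhere positive density $f_j$.
\end{enumerate}
\end{assumption}

The mixing rate is that of \citet{BD}. Unlike them, we assume stationarity and a positive density within the cells. In exchange, both conditions concern observable variables only, and the distribution of $Y_t$ given $\cF_{t-1}$ may even be discrete. We write $q_j$ for the $\tau$-quantile of $P_j$.

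\begin{theorem}[Asymptotic Normality]\label{thm:AN}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item For each $j$, we have $\delta_j^L<\delta_j^U$. The maximum defining $D(P_j,\delta_j^U)$ equals zero and is attained at a unique $\varphi_j\in\cK$, and
\[
\Lambda_j=-\int f_j(x+\delta_j^U)\,\mathrm dg_{\varphi_j}(x)\in(0,\infty).
\]
\item Whether or not \eqref{eq:reg} is correctly specified,
\[
\sqrt T(\hat\theta_T-\theta^*)=\frac1{\sqrt T}\sum_{t=1}^T\psi_t+o_P(1)\ \stackrel{d}{\to}\ \mathcal N\Big(0,\sum_{i\in\mathbb Z}\E[\psi_0\psi_i^\top]\Big),
\]
where the $j$-th block of $\psi_t$ is
\[
\frac{\one_{\{C_t=j\}}}{p_j}\Big(\ell_{q_j}(X_t)-\delta_j^L,\ -\Lambda_j^{-1}g_{\varphi_j}(X_t-\delta_j^U)\Big).
\]
\item If \eqref{eq:reg} holds, then $\delta_j^L\le\delta_j\le\delta_j^U$ for all $j$, whatever the conditional quantile is. If one of these bounds is attained, the corresponding coordinate of $\psi_t$ is a martingale difference sequence.
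\end{enumerate}
\end{theorem}

Part (iii) links the pseudo-true parameter to the null hypothesis, which is the step missing from the original theory. It also shows that the scores which matter for the test are automatically uncorrelated. Let $N_1,N_2,\dots$ be independent standard normal variables.

\begin{corollary}\label{cor:test}
Let Assumption~\ref{ass} hold. Under $\Htwo$,
\[
T_{\text{E-ESR}}\stackrel{d}{\to}\sum_{j=1}^B(N_j)_+^2,\qquad B=\#\big\{j:0\in\{\delta_j^L,\delta_j^U\}\big\}.
\]
If $0\notin[\delta_j^L,\delta_j^U]$ for some $j$, then $T_{\text{E-ESR}}\to\infty$ in probability. Under $\Hone$, the same limit holds for $T^{1s}_{\text{E-ESR}}$ with $B=\#\{j:\delta_j^U=0\}$. This statistic diverges if $\delta_j^U<0$ for some $j$.
\end{corollary}

For $\alpha\in(0,1/2)$, the $(1-\alpha)$-quantile of the mixture $\sum_{i=0}^J\binom Ji2^{-J}\chi^2_i$ is thus an asymptotically valid critical value. The limiting size equals $\alpha$ when $B=J$. For the two-sided test this includes the case where the conditional quantile of $X_t$ depends on $C_t$ only. As in \citet{IM}, testing both bounds does not increase the critical value, because at most one of them is attained.

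\subsection{Optimal Power and Finite-Sample Validity}

Fix $\alpha\in(0,1/2)$, let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. We study the power at the boundary of the compatible laws. Let $J=1$, and let $\PP$ be a law under which $X_t$ is independent of $\cG_{t-1}$ with distribution $P$, where Assumption~\ref{ass} holds and $\UES(P)=0$. Write $g_*=g_{\varphi_1}$ and $\sigma^2=Pg_*^2$. Let $P_T\ll P$ be distributions in $\cP$ with
\begin{equation}\label{eq:local}
\sqrt T\Big(\sqrt{\mathrm dP_T/\mathrm dP}-1\Big)\to h/2\ \text{ in }L^2(P),\qquad \mu=P(hg_*)/\sigma>0 .
\end{equation}
The local alternative $\PP_T$ has density $\prod_{t=1}^T(\mathrm dP_T/\mathrm dP)(X_t)$ with respect to $\PP$.

\begin{theorem}[Local Power Bound]\label{thm:bound}
Consider a sequence of tests whose rejection probabilities are at most $\alpha+o(1)$, uniformly over $\Htwo$. Its power under $\PP_T$ is at most $\Phi(\mu-z_\alpha)+o(1)$. The power of the one-sided Envelope ESR backtest converges to $\Phi(\mu-z_\alpha)$.
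\end{theorem}

Corollary~\ref{cor:test} is a limit statement for each fixed process. We now construct a test whose level holds for all processes and all $T$. It adds up the capital of two betting strategies.

\paragraph{The first strategy.} Fix $\varepsilon\in(0,1)$. Choose a smooth nondecreasing function $\chi$ whose derivative has compact support, such that
\[
\inf\chi>0,\qquad \chi(z_\alpha+\varepsilon)>1,\qquad \alpha_1=\E\chi(N_1)<\alpha .
\]
Put $v(x,u)=\E\chi(x+\sqrt{1-u}\,N_1)$ for $u\in[0,1]$. Let $T_0=\lceil\varepsilon T\rceil$, $n=T-T_0$ and $c_T=1+\sqrt T/\log(T+1)$. Let $\hat P$ be the empirical distribution of $X_1,\dots,X_{T_0}$, and let $\hat\varphi$ maximize $\hat Pg_\varphi$. For $i=1,\dots,n$, set
\[
\tilde g=g_{\min(\hat\varphi,c_T)},\qquad \tilde\sigma^2=\hat P\tilde g^2+\frac1T,\qquad \xi_i=\frac{\tilde g(X_{T_0+i})}{\tilde\sigma\sqrt n},\qquad S_i=\xi_1+\dots+\xi_i .
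\]
Then $|\xi_i|\le\bar\xi=c_T/((1-\tau)\tilde\sigma\sqrt n)$. Starting from $S_0=0$ and $K_0=\alpha_1$, the capital is
\begin{equation}\label{eq:K}
K_i=K_{i-1}+\min\Big\{v_x\big(S_{i-1},\tfrac{i-1}n\big),\,K_{i-1}/\bar\xi\Big\}\,\xi_i .
\end{equation}

\paragraph{The second strategy.} Enumerate all triples $(A_i,g_i,\lambda_i)$, $i\ge1$, of the following kind. The set $A_i$ belongs to the countable algebra generated by rational half-lines in the coordinates of $(W_t,Y_{t-1},W_{t-1},\dots)$. The function $g_i$ belongs to the countable family of bounded functions in Lemma~\ref{lem:class}(c). The number $\lambda_i>0$ is rational, with $\lambda_i\sup|g_i|\le1/2$. Let $I_{i,t}$ indicate that the past at time $t$ lies in $A_i$, with $I_{i,t}=0$ for the finitely many $t$ at which this requires pre-sample data. The capital is
\[
E_T=\sum_{i\ge1}2^{-i}\prod_{t=1}^T\big(1+\lambda_iI_{i,t}\,g_i(X_t)\big).
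\]

The \emph{Finite-Sample Envelope} backtest rejects if $K_n+(\alpha-\alpha_1)E_T\ge1$.

\begin{theorem}[Finite-Sample Backtest]\label{thm:exact}
For every $\varepsilon\in(0,1)$, this test has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $T$ and every process satisfying $\Hone$, it rejects with probability at most $\alpha$.
\item If $(Y_t,W_t)$ is stationary and ergodic and its law is not compatible with $\Hone$, then almost surely it rejects for all large $T$.
\item For all $P$ and $P_T$ as in \eqref{eq:local}, its power under $\PP_T$ is at least $\Phi(\sqrt{1-\varepsilon}\,\mu-z_\alpha-\varepsilon)-o(1)$.
\end{enumerate}
\end{theorem}

The test does not depend on $P$ or $h$, and the power in (iii) approaches the bound of Theorem~\ref{thm:bound} as $\varepsilon\to0$. Since $W_t$ and $\gamma$ are arbitrary, inverting the test gives finite-sample confidence sets for any linear ES regression.

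\section{Examples}\label{sec:ex}

\paragraph{Rare large losses.} Let $Y_t$ be iid, equal to $-1$ with probability $p<\tau$ and to $0$ otherwise, so that $\ES=-p/\tau$. Consider a constant forecast $-e$ with $0<e<p/\tau$. The integrand in \eqref{eq:pair} is at most $e$ as long as $a<p$, and so $a(1)\le\tau e<p$. Hence $\UES=\ES$, and Theorem~\ref{thm:exact} detects every such understatement. Counting exceedances detects none of them, because their probability is $p<\tau$.

\paragraph{Uniform returns.} If $Y_t$ is uniform on $(0,1)$ and the forecast is $\tau/(1+\tau)$, then $a(m)=\tau m/(1+\tau)$ solves \eqref{eq:pair}. Lemma~\ref{lem:pair} leaves no remainder, so $Pg_{\varphi_P}=0$, and this expectation becomes positive for any larger forecast. The ES, its envelope and the VaR are therefore $\tau/2$, $\tau/(1+\tau)$ and $\tau$.

\paragraph{Gaussian returns.} Let $p=P(X<0)>0$ and $\bar w=\E[-X\mid X<0]$. Jensen's inequality and \eqref{eq:g} give
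\begin{equation}\label{eq:jensen}
Pg_\varphi\le\varphi(\bar w)\Big(p-\tau\,\E\frac{X_+}{(1-\tau)X_++\bar w}\Big).
\end{equation}
Take $\tau=2.5\%$ and $X\sim\mathcal N(2.1,1)$, so that $p<0.018$ and $\bar w<0.37$. Evaluating the ratio at $2.1$, $1.1$ and $0.6$ bounds its expectation from below by $0.5\cdot0.86+0.34\cdot0.76+0.09\cdot0.62>0.74$. Thus \eqref{eq:jensen} is negative. The envelope of the standard normal distribution therefore exceeds $-2.1$, while its ES is about $-2.338$.

Now let $Y_t=\sigma_tz_t$ be a Gaussian volatility model with forecasts $\hat e_t=-2.1\sigma_t$, which understate the risk by ten percent. By Theorem~\ref{thm:env}(iii), the same law of the data arises from an exactly correct forecaster who observes a finite-valued signal and faces smooth conditional densities. In both cases the Strict ESR regression has a pseudo-true slope of about $1.11$. Any power against the first forecaster is thus a size distortion for the second.

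Private information is not essential for this. Take $\sigma_t=1$ and partition $\R$ into intervals of length $\eta$. Assign to each interval one of the mixture components, independently and according to the mixture weights. Draw $Y_1$ from one further random component, and each later $Y_t$ from the component assigned to the interval containing $Y_{t-1}$. For each fixed assignment, the forecasts are correct given the past returns alone. Averaged over the assignments, the returns are iid Gaussian until an interval is visited twice. Letting $\eta\to0$ for fixed $T$ shows that a test of level $\alpha$ for these Markov chains has power at most $\alpha$ against the Gaussian alternative.

\section{Conclusion}\label{sec:concl}

Without a quantile model, an ES regression is identified up to the interval between the ES and its envelope. The joint quantile and ES regression on cell indicators estimates only the lower end of this interval. Estimating both ends gives a feasible limit theory under arbitrary misspecification, and the same moment inequalities give a finite-sample backtest with nearly optimal local power.

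This robustness costs power when the quantile equation happens to be correct. Our results show that the cost is unavoidable, and the Gaussian example shows that it can be substantial. A supervisor who wants to detect smaller understatements must either collect VaR forecasts or restrict their dynamics. We have not studied the small-sample power of the tests by simulation.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
By stationarity, the first-order condition of \citet{BD} for the ES intercept reads, for each $t$,
\[
\E\Big[(W_t^\top\gamma^*)^{-2}\big\{W_t^\top\gamma^*-\E[\ell_{W_t^\top\beta^*}(Y_t)\mid\cF_{t-1}]\big\}\Big]=0 .
\]
If $\gamma^*=(0,1)$, the term in braces is nonnegative by \eqref{eq:RU}, and hence zero almost surely. Then $W_t^\top\beta^*$ is a conditional $\tau$-quantile, which was excluded. By their Theorem~2.3, $\hat\gamma_T\to\gamma^*$ in probability. Therefore $T_{\text{S-ESR}}\ge T\|\hat\gamma_T-(0,1)\|^2/\|\widehat\Omega_\gamma\|\to\infty$.
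\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
\emph{Parts (i) and (ii).} A mixture of distributions with nonnegative ES satisfies $D(P)\le0$ by Lemma~\ref{lem:class}(d). For the converse, suppose first that $P(0,\infty)=0$. Then $D(P)\le0$ forces $P$ to be the point mass at zero. Otherwise, apply Lemma~\ref{lem:pair}. In its case (I), $P$ is a mixture of the $H_m$ and of point masses in $[0,\infty)$, all of which have nonnegative ES. In case (II), $D(P)\ge Pg_{\varphi_P}=Rg_{\varphi_P}>0$. So the mixture property, $D(P)\le0$ and $P(-\infty,0)\le a(1)$ are equivalent.

By shifting, the set in the definition of $\UES(P)$ equals $\{\delta:D(P,\delta)\le0\}$. This half-line is closed, because by Lemma~\ref{lem:class}(c) the function $D(P,\cdot)$ is a supremum of continuous functions. Hence
\begin{equation}\label{eq:switch}
\UES(P)\ge\delta\iff D(P,\delta)\le0 .
\end{equation}

\emph{Part (iii).} Necessity follows from \eqref{eq:convex}. For sufficiency we may assume $\ES(P)<0$, and we follow \citet{LR}. Write $P=\int H\,\kappa(\mathrm dH)$ with $\ES(H)\ge0$. By continuity, there is a smallest $\lambda=\lambda(H)\in[0,1)$ for which $H'=(1-\lambda)H+\lambda P$ has ES zero, and it is measurable in $H$. By \eqref{eq:convex},
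\[
\frac{\lambda}{1-\lambda}\le\frac{\ES(H)}{|\ES(P)|}\le\frac{\int|x|\,H(\mathrm dx)}{|\ES(P)|}.
\]
Thus $c=\int(1-\lambda)^{-1}\mathrm d\kappa$ is finite. Moreover, $\int(1-\lambda)^{-1}H'\,\mathrm d\kappa=cP$, so $P$ is a mixture of the $H'$.

Now assume that $\ES(P)<0<e=\UES(P)$ and that $P$ has a density. Take a mixture with $\ES(H)\ge e$, and put $\eta=\tau e/2$. For each integer $i$, pool the components whose $\tau$-quantile lies in $[i\eta,(i+1)\eta)$. The map $u\mapsto\ell_u(x)$ is $1/\tau$-Lipschitz, so these components satisfy $H\ell_{i\eta}\ge e/2$. Every pooled component thus has ES at least $e/2$.

Merge all but finitely many pooled components into a fixed one of positive weight. By continuity, its ES remains positive if enough components are kept. This gives a finite sum $P=\sum_ik_iP$ with $k_i\ge0$ and $\sum_ik_i=1$, in which each normalized term has positive ES. Convolve the $k_i$ with a Gaussian kernel. The results still sum to one, and they are positive and smooth with bounded derivatives. As the bandwidth tends to zero, they converge to $k_i$ almost everywhere, and hence in $L^1((1+|x|)P)$. The ES of each term therefore stays positive for a small bandwidth. Finally, the passage from $H$ to $H'$ preserves the stated form of the densities.
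\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
The distribution $G_t$ is a mixture of the distributions of $X_t$ given $\cF_{t-1}$, so necessity follows from Theorem~\ref{thm:env}.

For sufficiency, consider the pairs $(P,\kappa)$ such that $\kappa$ has barycenter $P$ and is concentrated on $\{\ES\ge0\}$, respectively on $\{\ES=0\}$. They form a Borel set, whose projection is described by Theorem~\ref{thm:env}. The Jankov--von Neumann theorem \citep[Theorem~18.1]{Kechris} gives a universally measurable selection $P\mapsto\kappa_P$ on this projection.

Let $U_t$ be iid uniform and independent of the data. By the transfer theorem \citep[Theorem~6.10]{Kallenberg}, there is a measurable function $H_t$ of $(G_t,X_t,U_t)$ such that, given $G_t$, the pair $(H_t,X_t)$ has the law $\kappa_{G_t}(\mathrm dH)H(\mathrm dx)$. The law of $(X_t,U_t)$ given $\cG_{t-1}\vee\sigma(U_i:i<t)$ depends on $G_t$ only, so $(H_t,X_t)$ has the same law given this larger $\sigma$-field. Hence $X_t$ has distribution $H_t$ given $\cF_{t-1}=\cG_{t-1}\vee\sigma(H_i:i\le t)$, and the hypothesis holds.
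\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AN}]
Part (i) is contained in Lemma~\ref{lem:boundary}. For part (ii), fix a cell, drop its index, and shift $X_t$ so that $\delta^U=0$. We use $M$ and $\varphi_*$ from Lemma~\ref{lem:boundary} and $\GG_T$ from Lemma~\ref{lem:emp}.

Fix $c\in\R$, put $d_T=c/\sqrt T$, and let $\varphi_T$ attain $D(\hat P,d_T)$. The objective function converges to $M(\cdot,0)$ in probability, uniformly on the compact set $\cK$. Since the maximizer $\varphi_*$ of the limit is unique, $\varphi_T\to\varphi_*$ in probability. Using $M(\varphi_T,0)\le0$ and the two lemmas, we get
\[
\sqrt T\,D(\hat P,d_T)\le\GG_T(\varphi_T,d_T)+\sqrt T\{M(\varphi_T,d_T)-M(\varphi_T,0)\}=\GG_T(\varphi_*,0)+c\Lambda+o_P(1).
\]
Evaluating the objective at $\varphi_*$, where $M(\varphi_*,0)=0$, gives the matching lower bound. Thus
\begin{equation}\label{eq:Dexp}
\sqrt T\,D(\hat P,c/\sqrt T)=\GG_T(\varphi_*,0)+c\Lambda+o_P(1)\qquad\text{for each }c\in\R .
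\end{equation}
By \eqref{eq:switch}, $\sqrt T\hat\delta^U\ge c$ holds exactly when the left side is nonpositive. Since $\GG_T(\varphi_*,0)=O_P(1)$, applying \eqref{eq:Dexp} on arbitrarily wide and fine finite grids yields $\sqrt T\hat\delta^U=-\GG_T(\varphi_*,0)/\Lambda+o_P(1)$.

For the lower bound, $\hat q\to q$ in probability because $F$ is strictly increasing. By \eqref{eq:RU} and Lemma~\ref{lem:emp},
\[
0\le\hat\delta^L-\hat P\ell_q\le(\hat P-P)(\ell_{\hat q}-\ell_q)\le\tau^{-1}|\hat q-q|\sup_x|\hat F(x)-F(x)|=o_P(T^{-1/2}).
\]
The cell frequencies converge to $p_j$, and so the linear expansion follows. The sequence $\psi_t$ is stationary and centered with finite $r$-th moments, and its mixing coefficients raised to the power $1-2/r$ are summable. The central limit theorem of \citet{Ibragimov} completes part (ii).

In part (iii), $P_j$ is a mixture of distributions with ES equal to $\delta_j$, so the bounds follow from Theorem~\ref{thm:env}(iii). On $\{C_t=j\}$, \eqref{eq:RU} and Lemma~\ref{lem:class}(d) give
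\begin{equation}\label{eq:mds}
\E[\ell_{q_j}(X_t)-\delta_j\mid\cF_{t-1}]\le0,\qquad \E[g_{\varphi_j}(X_t-\delta_j)\mid\cF_{t-1}]\le0 .
\end{equation}
If $\delta_j=\delta_j^L$, the first conditional expectation integrates to zero over $\{C_t=j\}$, and therefore vanishes there almost surely. The same holds for the second one if $\delta_j=\delta_j^U$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $T_j$ be the number of observations in cell $j$. Then
\[
Z_j(\ell_{\hat q_j})=\frac{\sqrt{T_j}\,\hat\delta_j^L}{(\hat P_j\ell_{\hat q_j}^2)^{1/2}},\qquad Z_j(g_{\hat\varphi_j})=\frac{\sqrt{T_j}\,D(\hat P_j)}{(\hat P_jg_{\hat\varphi_j}^2)^{1/2}},
\]
and both denominators are $O_P(1)$. If $\delta_j^L\ne0$, the first statistic diverges with the sign of $\delta_j^L$. If $\delta_j^U\ne0$, the second diverges with the sign of $D(P_j)$, which by Lemma~\ref{lem:boundary} is the sign of $-\delta_j^U$. This proves the claims on divergence.

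If $\delta_j^U=0$, then \eqref{eq:Dexp} with $c=0$, the consistency of $\hat\varphi_j$ and Lemma~\ref{lem:emp} give
\begin{equation}\label{eq:Zexp}
Z_j(g_{\hat\varphi_j})=\big(Tp_jP_jg_{\varphi_j}^2\big)^{-1/2}\sum_{t=1}^T\one_{\{C_t=j\}}g_{\varphi_j}(X_t)+o_P(1).
\end{equation}
If $\delta_j^L=0$, the analogous expansion holds with $\ell_{q_j}$. Under $\Htwo$, at most one bound per cell equals zero, and all other statistics tend to $-\infty$. The $B$ remaining scores are martingale differences supported on disjoint cells. They are therefore uncorrelated at all leads and lags, and the statistics converge jointly to $\mathcal N(0,I_B)$. Under $\Hone$, we have $\delta_j^U\ge0$, and the second inequality in \eqref{eq:mds} holds with $\delta_j=0$. The same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $\|\cdot\|$ be the norm of $L^2(P)$. By \citet[Lemma~25.14]{vdV}, condition \eqref{eq:local} implies $Ph=0$ and, under $\PP$,
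\begin{equation}\label{eq:LAN}
\log\frac{\mathrm d\PP_T}{\mathrm d\PP}=\frac1{\sqrt T}\sum_{t=1}^Th(X_t)-\frac12\|h\|^2+o_P(1).
\end{equation}
By \eqref{eq:Zexp} and Le Cam's third lemma, $Z_1(g_{\hat\varphi_1})$ converges to $\mathcal N(\mu,1)$ under $\PP_T$. The one-sided test rejects when this statistic exceeds $z_\alpha$, which proves the second claim.

Fix $\eta>0$. Approximating $h-(\mu+\eta)g_*/\sigma$ in $L^2(P)$, we find a bounded $h_0$ with $Ph_0=0$, $P(h_0g_*)<0$ and $\|h-h_0\|\le\mu+2\eta$. Put $Q_T=(1+h_0/\sqrt T)P$, so that
\[
Q_Tg_\varphi=Pg_\varphi+P(h_0g_\varphi)/\sqrt T .
\]
The map $\varphi\mapsto P(h_0g_\varphi)$ is continuous and bounded, and it is negative on an open neighborhood of $\varphi_1$. On this neighborhood $Pg_\varphi\le0$. Outside it, $Pg_\varphi$ is bounded above by a negative constant, by compactness and uniqueness. Hence $D(Q_T)\le0$ for large $T$. Also, $\ES(Q_T)\to\ES(P)<0$.

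Define $\mathbb Q_T$ from $Q_T$ in the same way as $\PP_T$. Under $\mathbb Q_T$, each $G_t$ equals $Q_T$ or $P$, so this law is compatible with $\Htwo$ by Corollary~\ref{cor:id}. The tests thus have level $\alpha+o(1)$ under $\mathbb Q_T$. By \eqref{eq:LAN} for $h$ and $h_0$, the log-likelihood ratio of $\PP_T$ to $\mathbb Q_T$ converges under $\mathbb Q_T$ to $\mathcal N(-\|h-h_0\|^2/2,\|h-h_0\|^2)$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(\|h-h_0\|-z_\alpha)$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Part (i).} All stakes are nonnegative and predictable, and the minimum in \eqref{eq:K} keeps $K_i\ge0$. By Lemma~\ref{lem:class}(d), both capital processes are nonnegative supermartingales under $\Hone$. Thus $\E[K_n+(\alpha-\alpha_1)E_T]\le\alpha$, and Markov's inequality applies.

\emph{Part (ii).} By Corollary~\ref{cor:id}, $D(G_t)>0$ with positive probability. So for some $g$ in the countable family, the event $A=\{G_tg>0\}\in\cG_{t-1}$ has positive probability, and $\E[\one_Ag(X_t)]>0$. Since $g$ is bounded, this inequality persists when $A$ is replaced by a sufficiently close set of the generating algebra. For a small rational $\lambda$, we then have $\E\log(1+\lambda\one_Ag(X_t))>0$. By the ergodic theorem, the corresponding term of $E_T$ tends to infinity almost surely.

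\emph{Part (iii).} We first work under $\PP$. As in the proof of Theorem~\ref{thm:AN}, $\hat\varphi\to\varphi_1$ in probability, and the same holds for $\min(\hat\varphi,c_T)$. By Lemmas~\ref{lem:class} and~\ref{lem:emp}, $P(\tilde g-g_*)^2\to0$, $\tilde\sigma\to\sigma$ and $\bar\xi\to0$ in probability. Moreover,
\[
0\le-Pg_{\hat\varphi}\le(\hat P-P)(g_{\hat\varphi}-g_*)=o_P(T^{-1/2}).
\]
Truncation lowers $\hat\varphi(w)$ by at most $(w-c_T)_+$ and does not increase $\hat\varphi^\circ$. Hence $0\ge P\tilde g\ge Pg_{\hat\varphi}-c_T^{1-r}\E|X_t|^r$, and $P\tilde g=o_P(T^{-1/2})$ because $r>2$. Put $\zeta_i=g_*(X_{T_0+i})/(\sigma\sqrt n)$. Computing moments given the first $T_0$ observations yields
\begin{equation}\label{eq:xizeta}
S_n-\sum_{i=1}^n\zeta_i=o_P(1),\qquad\sum_{i=1}^n|\xi_i^2-\zeta_i^2|=o_P(1).
\end{equation}

The function $v$ has bounded derivatives of all orders and satisfies $v_u=-v_{xx}/2$. With derivatives evaluated at $(S_{i-1},(i-1)/n)$, Taylor's formula gives
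\[
v\big(S_i,\tfrac in\big)-v\big(S_{i-1},\tfrac{i-1}n\big)=v_x\xi_i+\tfrac12v_{xx}\big(\xi_i^2-\tfrac1n\big)+O\big(|\xi_i|^3+|\xi_i|/n+n^{-2}\big).
\]
The remainders sum to $O_P(\bar\xi+1/n)$. By \eqref{eq:xizeta}, we may replace $\xi_i^2$ by $\zeta_i^2$ in the second term. Its partial sums then form a martingale. By the Burkholder--Davis--Gundy inequality with $p=\min(r/2,2)>1$, the maximum of this martingale has $p$-th moment $O(n^{1-p})$. Let $K_i'$ be the process \eqref{eq:K} with the minimum replaced by $v_x$. As $v(0,0)=\alpha_1$, we have shown that
\[
\max_{i\le n}\big|K_i'-v(S_i,i/n)\big|=o_P(1).
\]

Put $\eta=\min\{\tfrac12\inf\chi,\ \chi(z_\alpha+\varepsilon)-1\}$. With probability tending to one, the last maximum is at most $\eta$ and $\bar\xi\sup v_x\le\eta$. On this event $K_i'\ge\eta$ for all $i$, and induction shows that $K_i=K_i'$. Then $K_n\ge\chi(S_n)-\eta$, so the test rejects whenever $S_n\ge z_\alpha+\varepsilon$. By \eqref{eq:LAN} and contiguity, the event also has probability tending to one under $\PP_T$. Finally, \eqref{eq:xizeta} and Le Cam's third lemma show that $S_n$ converges to $\mathcal N(\sqrt{1-\varepsilon}\,\mu,1)$ under $\PP_T$.
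\end{proof}

\section{Technical Proofs}\label{app:tech}

\begin{lemma}\label{lem:class}
Equip $\cK$ with the metrizable topology of locally uniform convergence.
\begin{enumerate}[label=(\alph*)]
\item Each $g_\varphi$ is nonincreasing and satisfies $|g_\varphi(x)|\le(1+|x|)/(1-\tau)$. It is Lipschitz with constant $1/(1-\tau)$ on $(-\infty,-1]$ and on $[1,\infty)$.
\item $\cK$ is compact, and $(\varphi,x)\mapsto g_\varphi(x)$ is continuous on $\cK\times(\R\setminus\{0\})$. The map $\varphi\mapsto Pg_\varphi$ is continuous for each $P\in\cP$.
\item There is a countable family of bounded continuous functions $g_\varphi$ over which the supremum of $Pg_\varphi$ equals $D(P)$ for all $P\in\cP$.
\item If $H\in\cP$ and $\ES(H)\ge0$, then $Hg_\varphi\le0$ for all $\varphi\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A positive concave function $\varphi$ on $(0,\infty)$ is nondecreasing, and $\varphi(w)/w$ is nonincreasing. By \eqref{eq:g}, $\varphi^\circ$ has the same two properties. In particular, $\min(1,w)\le\varphi(w)\le\max(1,w)$ and $\varphi^\circ(y)\le\max\{1/(1-\tau),y\}$. For $y'>y$ we get $0\le\varphi^\circ(y')-\varphi^\circ(y)\le(y'-y)\varphi^\circ(y)/y$, and likewise for $\varphi$. This proves (a). It also shows that the $g_\varphi$ are equicontinuous on compact sets which avoid zero.

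(b) Compactness follows from the Arzel\`a--Ascoli theorem. By the two monotonicity properties, restricting the supremum in \eqref{eq:g} to $w\in[1/L,L]$ changes it by a factor of at most
\[
1+\max\Big\{\frac1{L(1-\tau)y},\frac{(1-\tau)y}L\Big\},
\]
uniformly in $\varphi$. Hence $\varphi\mapsto\varphi^\circ(y)$ is continuous. Equicontinuity gives joint continuity, and dominated convergence gives the last claim.

(c) The functions $\varphi_n(w)=\min\{\varphi(w),n,nw\}$ belong to $\cK$ and converge to $\varphi$. Since $\varphi_n^\circ(y)\le\min\{n/(1-\tau),ny\}$, each $g_{\varphi_n}$ is bounded and continuous. Let $\varphi$ range over a countable dense set and use (b).

(d) Let $u$ be a $\tau$-quantile of $H$. By \eqref{eq:RU}, $\int(u-x)_+H(\mathrm dx)\le\tau u$, so $u\ge0$. If $u=0$, then $H$ is concentrated on $[0,\infty)$, where $g_\varphi\le0$. If $u>0$, it suffices to integrate the inequality
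\begin{equation}\label{eq:hinge}
g_\varphi(x)\le\varphi^\circ(u)\big\{(1-x/u)_+-\tau\big\},
\end{equation}
whose right side is a multiple of the centered e-statistic of \citet{WWZ}. For $x<0$, \eqref{eq:hinge} follows from the definition of $\varphi^\circ(u)$. For $x\ge u$, it follows from the monotonicity of $\varphi^\circ$. For $0\le x<u$ it holds strictly, because $g_\varphi(x)\le-\tau\varphi^\circ(u)x/u<\varphi^\circ(u)(1-\tau-x/u)$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $P\in\cP$ with $P(0,\infty)>0$. Then \eqref{eq:pair} has a positive solution. For any such solution, put $\pi_m=\tau y_m/(y_m+w_m)$, and let $H_m$ have mass $\pi_m$ at $-w_m$ and mass $1-\pi_m$ at $y_m$. There are $m_0\in[0,1]$, a measure $R$ and a function $\varphi_P\in\cK$ such that
\[
P=\int_0^{m_0}H_m\,\mathrm dm+R,
\]
and such that $w_m>0$, $y_m>0$ and $\ES(H_m)=H_mg_{\varphi_P}=0$ for $0<m<m_0$. Moreover, one of the following holds:
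\begin{enumerate}[label=(\Roman*)]
\item $R(-\infty,0)=0$ and $P(-\infty,0)\le a(1)$;
\item $R(-\infty,0)>0$, $R(0,\infty)=0$ and $P(-\infty,0)>a(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Existence.} The nondecreasing $\tau$-Lipschitz functions on $[0,1]$ which vanish at zero form a complete lattice under the pointwise order. The right side of \eqref{eq:pair} defines a map $\mathcal T$ of this lattice into itself. It is order preserving, because increasing $a$ lowers $w_v$ and raises $y_v$.

Let $m_1=P(0,\infty)/2$ and $\underline y=F^{-1}(1-m_1)>0$. For every $a$, we have $y_v\ge\underline y$ when $v\le m_1$. On $[0,m_1]$, let $a_0$ be the inverse of
\[
x\mapsto\frac1\tau\int_0^x\big(1+[F^{-1}(v)]_-/\underline y\big)\,\mathrm dv,
\]
which is finite since $P\in\cP$. Extend $a_0$ as a constant. On $(0,m_1)$, $a_0'=\tau\underline y/(\underline y+[F^{-1}(a_0)]_-)$ almost everywhere, and so $a_0\le\mathcal Ta_0$. Tarski's fixed point theorem gives a fixed point $a\ge a_0$, which is positive.

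\emph{Decomposition.} Let $a$ be any positive solution, and put $b(m)=1-m+a(m)$. Then $a'=\pi$ and $b'=-(1-\pi)$ almost everywhere, and $a(1)=b(1)$. Both $w_m$ and $y_m$ are finite and nonincreasing on $(0,1)$. Let $m_0$ be the supremum of the $m\in(0,1)$ at which both are positive, with $\sup\emptyset=0$. For $0<m<m_0$, we have $\pi_m<\tau$ and
\[
\tau\ES(H_m)=-\pi_mw_m+(\tau-\pi_m)y_m=0 .
\]
By a change of variables, $\int_0^{m_0}H_m\,\mathrm dm$ is the image under $F^{-1}$ of Lebesgue measure on $(0,a(m_0))\cup(b(m_0),1)$. Let $R$ be the image of Lebesgue measure on $(a(m_0),b(m_0))$. This gives the decomposition, and $P(-\infty,0)=a(m_0)+R(-\infty,0)$.

If $R(-\infty,0)=0$, we are in case (I). Otherwise $R(0,\infty)=0$, since $w_m$ and $y_m$ would else both be positive slightly beyond $m_0$. Then $y_m=0$ for $m>m_0$, so that $a(1)=a(m_0)$, and we are in case (II).

\emph{The function $\varphi_P$.} For every $\varphi\in\cK$ and $0<m<m_0$,
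\begin{equation}\label{eq:slack}
H_mg_\varphi=\tau(1-\pi_m)\Big\{\frac{\varphi(w_m)}{1-\tau+w_m/y_m}-\varphi^\circ(y_m)\Big\}.
\end{equation}
This vanishes exactly when $w_m$ maximizes $w\mapsto\varphi(w)/((1-\tau)y_m+w)$. Define the nondecreasing function $y^*(w)=\sup\{y_m:0<m<m_0,\ w_m\le w\}\in[0,\infty]$ and
\[
\varphi_P(w)=\exp\int_1^w\frac{\mathrm dv}{(1-\tau)y^*(v)+v}.
\]
For $y\in[0,\infty)$, the logarithmic derivative of $\varphi_P(w)/((1-\tau)y+w)$ is almost everywhere nonnegative where $y^*(w)\le y$, and nonpositive where $y^*(w)\ge y$.

Taking $y=y^*(w)$ shows that $\varphi_P$ has an affine majorant which touches it at $w$. If $y^*(w)=\infty$, the constant $\varphi_P(w)$ is such a majorant. Hence $\varphi_P$ is concave and belongs to $\cK$. Finally, $y^*(w)\le y_m$ for $w<w_m$, and $y^*(w)\ge y_m$ for $w\ge w_m$. Taking $y=y_m$ shows that \eqref{eq:slack} vanishes for $\varphi_P$.
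\end{proof}

\begin{lemma}\label{lem:boundary}
Let $P\in\cP$ have a continuous and everywhere positive density $f$. Put $M(\varphi,\delta)=\int g_\varphi(x-\delta)P(\mathrm dx)$, and let $\nu_\varphi$ be the Stieltjes measure of $-g_\varphi$. Then $M$ is continuous, and $D(P,\cdot)$ is strictly increasing with its zero at $\UES(P)$. If $\UES(P)=0$, then:
\begin{enumerate}[label=(\alph*)]
\item $\ES(P)<0$, and $M(\cdot,0)$ has a unique maximizer $\varphi_*$.
\item If $\varphi_n\to\varphi_*$ and $0\ne d_n\to0$, then $\{M(\varphi_n,d_n)-M(\varphi_n,0)\}/d_n\to\Lambda=\int f\,\mathrm d\nu_{\varphi_*}\in(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity of $M$ follows from Lemma~\ref{lem:class} and dominated convergence. By Fubini's theorem,
\begin{equation}\label{eq:Mdiff}
M(\varphi,\delta')-M(\varphi,\delta)=\int\{F(x+\delta')-F(x+\delta)\}\,\nu_\varphi(\mathrm dx),
\end{equation}
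which is positive for $\delta'>\delta$. As $\cK$ is compact, $D(P,\cdot)$ is continuous and strictly increasing. Its zero is $\UES(P)$ by \eqref{eq:switch}.

(a) We know that $\ES(P)\le\UES(P)=0$. In case of equality, the $\tau$-quantile $u$ of $P$ would be positive. Since \eqref{eq:hinge} is strict on $(0,u)$, this would give $D(P)<0$, a contradiction.

As $D(P)=0$, case (I) of Lemma~\ref{lem:pair} holds. For any maximizer $\varphi$,
\[
0=\int_0^{m_0}H_mg_\varphi\,\mathrm dm+Rg_\varphi,
\]
and all terms are nonpositive. Because $g_\varphi<0$ on $(0,\infty)$ and $P$ has no atoms, $R=0$. Furthermore, \eqref{eq:slack} vanishes for almost every $m$. For these $m$, the first-order condition gives
\[
(\log\varphi)'(w_m)=\frac1{(1-\tau)y_m+w_m}
\]
whenever the derivative exists.

Given two maximizers, let $A$ be the set of $w$ at which both logarithmic derivatives exist and differ. Then $P(-A)=\int_0^{m_0}\pi_m\one_A(w_m)\,\mathrm dm=0$, so $A$ is a Lebesgue null set. Both logarithms are locally Lipschitz and vanish at $1$, so they coincide.

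(b) We use \eqref{eq:Mdiff}. On $[-L,L]$ with $L>1$, the difference quotients of $F$ converge uniformly to $f$, and $\nu_{\varphi_n}$ converges weakly to $\nu_{\varphi_*}$. Outside this interval, each $\nu_\varphi$ has a density bounded by $1/(1-\tau)$. For $|d_n|\le1$, this region therefore contributes at most $P(|X|>L-1)/(1-\tau)$, both to the quotient and to $\Lambda$. Letting $L\to\infty$ gives the convergence and $\Lambda<\infty$. Finally, $\Lambda>0$ because $f>0$ and $\nu_{\varphi_*}\ne0$.
\end{proof}

\begin{lemma}\label{lem:emp}
Let Assumption~\ref{ass} hold, fix a cell and drop its index. Let $\hat F$ be the distribution function of $\hat P$, put $\GG_T(\varphi,d)=\sqrt T(\hat P-P)g_\varphi(\cdot-d)$, and let $d_T\to0$ be deterministic. Then
\[
\sqrt T\sup_x|\hat F(x)-F(x)|=O_P(1),\qquad\sup_{\varphi\in\cK}|\GG_T(\varphi,d_T)|=O_P(1),\qquad\sup_{\varphi\in\cK}|(\hat P-P)g_\varphi^2|=o_P(1).
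\]
If random $\varphi_T$ converge in probability to a fixed $\varphi\in\cK$, then $\GG_T(\varphi_T,d_T)-\GG_T(\varphi,0)=o_P(1)$.
\end{lemma}

\begin{proof}
The functions $g_\varphi^2$ depend continuously on a parameter in a compact set and have an integrable envelope. The claim about them is thus the standard uniform ergodic theorem.

Let $\hat p$ be the frequency of the cell $j$, and put $B_T=\sqrt T(\hat F-F)$, so that
\[
\hat p\,B_T(x)=\frac1{\sqrt T}\sum_{t=1}^T\one_{\{C_t=j\}}\big(\one_{\{X_t\le x\}}-F(x)\big).
\]
Almost surely, no $X_t$ equals $d\in\{0,d_T\}$. Integration by parts then gives
\begin{equation}\label{eq:parts}
\GG_T(\varphi,d)=\int B_T(x+d)\,\nu_\varphi(\mathrm dx)\qquad\text{for all }\varphi\in\cK .
\end{equation}

We first bound the tails. Choose $r'\in(2,r)$ with $\rho>r'/(r'-2)$. Davydov's covariance inequality yields
\[
\E|\hat pB_T(x)|\le c\{F(x)(1-F(x))\}^{1/r'}\le c'|x|^{-r/r'},
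\]
with constants that do not depend on $T$ or $x$. By Lemma~\ref{lem:class}(a), for $L>1$ and $|d|\le1$ the region $|x|>L$ contributes to \eqref{eq:parts} at most $(1-\tau)^{-1}\int_{|x|>L-1}|B_T(x)|\,\mathrm dx$, uniformly in $\varphi$. Since $r/r'>1$, this is arbitrarily small in probability for large $L$, uniformly in large $T$.

For the central region we use \citet[Theorem~7.2]{Rio}. It states that the empirical process of a stationary real sequence with continuous distribution function and strong mixing coefficients $O(n^{-\rho})$, $\rho>1$, converges weakly in the supremum norm to a Gaussian process with bounded continuous paths. Applied to $C_t+F_{C_t}(X_t)$, where $F_j$ is the distribution function of $P_j$, it shows that $B_T$ also converges weakly to such a process. In particular, $\sup|B_T|=O_P(1)$. The masses $\nu_\varphi[-L,L]$ are bounded uniformly in $\varphi$, so $\sup_\varphi|\GG_T(\varphi,d_T)|=O_P(1)$.

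Moreover, for each $\eta>0$ and all large $T$, with probability at least $1-\eta$ the restriction of $B_T$ to $[-L-1,L+1]$ lies within $\eta$ of a fixed finite set of continuous functions. For each function $b$ in this set, weak convergence of $\nu_{\varphi_T}$ gives
\[
\int_{[-L,L]}b(x+d_T)\,\nu_{\varphi_T}(\mathrm dx)\to\int_{[-L,L]}b(x)\,\nu_\varphi(\mathrm dx)\quad\text{in probability}.
\]
Letting $\eta\to0$ and then $L\to\infty$ proves the last claim.
\end{proof}

\end{document}
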